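# Minimax quantiles of the loss in robust active learning

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adaptive cluster sampling; approximate linearity; confidence level; leverage; lower bound; minimax; sequential design.

*MSC 2020:* Primary 62K05, 62G35; secondary 62C20, 62L05

*Abstract:* Nie, Wiens & Zhai (2018) chose sampling weights to minimize the worst mean loss when a regression with $d$ parameters is misspecified by a function of $L^2$ norm at most $\tau$. We ask how far any method can improve on theirs when the loss must be controlled with probability $1-\delta$. The population is continuous and known, the errors are normal with variance $\sigma^2$, and the sample size $n$ tends to infinity first. For $\sigma=0$, and in units of $\tau^2/n$, the worst-case quantile of the loss for their best method is of order $d/\delta$. As $\delta\to0$, the minimax quantile is asymptotic to $2d\log(1/\delta)$ for one-stage sampling, but lies asymptotically between $d\log(1/\delta)$ and $(d+1)\log(1/\delta)$ for sequential sampling. For each fixed $\delta\le 1/e$ the sequential value is asymptotic to $d\log(1/\delta)$ as $d\to\infty$. For $\sigma>0$ and $d\to\infty$ we determine the best trade-off between the two coefficients, of order $d$, in guarantees $\sigma^2A+\tau^2B(\delta)$ that hold for all $\tau$ and all $\delta\le1/e$. It is the trade-off of Nie, Wiens & Zhai with the second coefficient multiplied by $\log(1/\delta)$. A form of adaptive cluster sampling attains it.

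## 1. INTRODUCTION AND SUMMARY

An investigator may observe $n$ responses at inputs of her choice. She wishes to fit a linear model $f'(x)\theta$ with $d$ parameters over a population with density $q$. The true response departs from the model by an unknown function $\psi$, about which she assumes only that $\int\psi^2(x)q(x)\,dx\le\tau^2$.

Nie, Wiens & Zhai (2018), henceforth NWZ, sample independently from a density $rq$ and use weighted least squares with weights $1/r$. Let $s(x)$ be the leverage of $x$ and put $a_r=s/r$. They show that the asymptotic mean of the loss, scaled by $n$, has supremum
$$\sigma^2E_q[a_r]+\tau^2\sup a_r. \tag{1}$$
They also show that (1) is minimized by a function of the form $a_r=\min(c\sqrt s,m)$. Azriel (2021) identifies the optimal truncation point, and Waite & Woods (2022) study other minimax random designs.

An expensive experiment is usually run once, and so we study upper quantiles of the loss. These cannot be read off from the normal limit behind (1). The least favourable $\psi$ are highly concentrated, and the limit is not uniform over them. We allow every estimator and every sampling rule, including rules that react to earlier responses. With $n\to\infty$ first, we obtain the following.

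- For $\sigma=0$ and every model, the minimax $(1-\delta)$-quantile for one-stage sampling is asymptotic to $2d\tau^2\log(1/\delta)$ as $\delta\to0$. Sequential sampling replaces $2d$ by a factor between $d$ and $d+1$ (Theorem 1).
- For fixed $\delta\le1/e$ and $d\to\infty$, the bound (1) with $\tau^2$ replaced by $\tau^2\log(1/\delta)$ can be attained as a quantile. For $\sigma>0$, no method improves on this family of bounds by a guarantee of the same two-term form (Theorem 2).
- In the same limit the minimax quantile is asymptotic to $d\{\sigma^2+\tau^2\log(1/\delta)\}$, provided that $\sigma=0$ or the leverages are concentrated (Corollary 1).

The closest results on active regression concern orders of magnitude. Chen & Price (2019) show that order $d/\epsilon$ responses are necessary and sufficient for relative excess loss $\epsilon$ with constant probability. Musco et al. (2022) obtain polylogarithmic dependence on $1/\delta$, show that sampling followed by reweighted least squares must pay $1/\delta$, and remark that adaptivity seems to offer little. Sabato & Munos (2014) use adaptivity to exploit a fixed, favourable pattern of residuals. We know of no earlier determination of the worst-case constant at a prescribed confidence level.

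Sharp constants are known for estimating a scalar mean from independent observations. There the Gaussian value $2\log(1/\delta)$ is optimal (Catoni 2012; Lee & Valiant 2022); see Gupta, Hopkins & Price (2024) for vectors. Our one-stage constant is this Gaussian one. The sequential constant is smaller when $d\ge2$, and is governed by a Poisson probability.

Several of our tools are borrowed. The one-stage estimator combines the influence function of Catoni (2012), the radial shrinkage of Catoni & Giulini (2018), and the supermartingale of Pinelis (1994). The first sequential method combines Catoni's quadratic test functions with exponential weights (Freund & Schapire 1997). The second adapts the cluster sampling of Thompson (1990). Hiding a bump from a randomized rule is a classical device; see Kunsch & Rudolf (2019) for its use with confidence levels.

### 1.1. Example—Description

The following heuristic explains the constants. Suppose that there are $d$ sites of equal size, each with its own intercept, and that $\sigma=0$. Let all of the misspecification lie in one site.

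If $\psi$ is scattered through that site like white noise, the scaled loss is $d\tau^2\chi^2_1$, whose upper quantile is about $2d\tau^2\log(1/\delta)$. A sequential investigator notices the scatter and can return to the site at small cost.

Suppose instead that $\psi$ is a spike on a set of probability $\lambda/n$. It is missed with probability $e^{-\lambda}$, and the scaled loss is then $d\tau^2\lambda$. Nothing in the data prompts a return. This gives the quantile $d\tau^2\log(1/\delta)$. We show that, for large $d$, no departure is essentially worse than this one, in any model.

## 2. PROBLEM FORMULATION

The input space $\chi$ is a Borel subset of a Euclidean space, and $q$ is a known Lebesgue density. Write $dq=q(x)dx$, $\|\cdot\|$ for the $L^2(q)$ norm, and $|\cdot|$ for the Euclidean norm. Suprema over $\chi$ are essential suprema.

The regressors are normalized so that $\int ff'\,dq=I_d$. Then $s=|f|^2$ and $E_q[s]=d$. We assume that $s>0$, as holds when there is an intercept, and put $\omega=f/\sqrt s$. A *sampling ratio* is a function $r>0$ with $E_q[r]=1$. Always $\sup a_r\ge d$, with equality for $r=s/d$.

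The responses are $Y_i=g(x_i)+\varepsilon_i$, with independent $N(0,\sigma^2)$ errors and $\sigma\ge0$. Put
$$\theta=\int fg\,dq,\qquad \psi=g-f'\theta,\qquad \mathcal G_\tau=\{g:\|\psi\|\le\tau\},\quad\tau>0.$$
Note that $\|\psi\|\le\|g\|$.

For each $n$, a *method* chooses at most $n$ inputs and returns an estimate $\hat\theta$. Each input is a measurable function of the earlier data and of an independent random seed. The method is *one-stage* if the inputs depend on the seed alone.

The integrated squared error of $f'\hat\theta$ is $|\hat\theta-\theta|^2+\|\psi\|^2$. As in NWZ we discard the second term, and take as loss $\Delta=n|\hat\theta-\theta|^2$. Its asymptotic worst-case quantile is
$$Q(\tau,\delta)=\inf\Big\{t:\ \limsup_{n\to\infty}\sup_{g\in\mathcal G_\tau}\Pr{}_g(\Delta>t)\le\delta\Big\}.$$
Let $Q_{\rm seq}$ and $Q_{\rm one}$ be the infima of $Q(\tau,\delta)$ over all methods and over one-stage methods. Throughout, $\ell=\log(1/\delta)$, and $z_\delta$ is defined by $\Pr(\chi_1^2>z_\delta^2)=\delta$.

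For the methods of NWZ, Markov's inequality is nearly sharp.

**Lemma 1.** *Sample independently from $rq$, where $m=\sup a_r<\infty$, and use least squares with weights $1/r$. Then $Q(\tau,\delta)\le(\sigma^2E_q[a_r]+\tau^2m)/\delta$. If $\sigma=0$ and $\delta\le1/2$, then*
$$Q(\tau,\delta)\ge\tau^2m(1-\lambda)^2/\lambda,\qquad\lambda=-\log(1-\delta).$$

Our first problem is:

**P1)** For a fixed model, find the behaviour of $Q_{\rm one}$ and $Q_{\rm seq}$ as $\delta\to0$.

One feature of (1) is that a single method delivers it for every $\tau$. To retain this feature, fix $\sigma$ and consider an arbitrary sequence of models with $d\to\infty$. Let $A$ and, for each $\delta$, $B(\delta)$ be nonnegative sequences that are $O(d)$. A sequence of methods, not depending on $\tau$ or $\delta$, *guarantees* $(A,B)$ if
$$Q(\tau,\delta)\le\sigma^2A+\tau^2B(\delta)+o(d)\quad\text{for every fixed }\tau>0\text{ and }\delta\in(0,1/e]. \tag{2}$$

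**P2)** Find the best trade-off between $A$ and $B(\delta)$ in (2).

## 3. SOLUTIONS

All of our methods begin with a pilot sample. Draw $\lceil\sqrt n\rceil$ inputs from $sq/d$ and compute the weighted least squares estimate $\tilde\theta$. By Lemma 1, $\tilde\theta-\theta\to0$ in probability, uniformly over $\mathcal G_\tau$.

Subsequently we use only the residuals $R=Y-f'(x)\tilde\theta=\varphi(x)+\varepsilon$, where $\varphi=g-f'\tilde\theta$. It remains to estimate
$$\mu=\theta-\tilde\theta=\int f\varphi\,dq.$$
Since $\|\varphi\|^2=\|\psi\|^2+|\mu|^2$, we may condition on the pilot and assume that $\|\varphi\|^2\le\tau^2+o(1)$ as $n\to\infty$.

### 3.1. Solution to P1): $\delta\to0$

**Theorem 1.** *For every model and every $\delta\in(0,1/2)$,*
$$\tau^2d\,z_\delta^2\le Q_{\rm one}\le2(\sigma^2+\tau^2)\,d\log(2/\delta). \tag{3}$$
*For each $\eta\in(0,1]$ there is a constant $\Gamma$, depending only on $d$ and $\eta$, such that*
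$$\tau^2d\log\frac1{2\delta}\le Q_{\rm seq}\le(1+\eta)^3(\sigma^2+\tau^2)(d+1)(\ell+\Gamma). \tag{4}$$
*In particular, if $\sigma=0$ then*
$$\lim_{\delta\to0}\frac{Q_{\rm one}}{\tau^2\ell}=2d,\qquad d\le\liminf_{\delta\to0}\frac{Q_{\rm seq}}{\tau^2\ell}\le\limsup_{\delta\to0}\frac{Q_{\rm seq}}{\tau^2\ell}\le d+1.$$

The sequential method rests on the following inequality.

**Lemma 2.** *For each $\eta\in(0,1]$ there is $\kappa>0$ with the following property. If $t\in[-1,1]$ is a random variable with mean zero and variance $v$, then for every real $y$*
$$E\big[\{1-2ty+(1+\eta)(1+v)y^2\}^{-\kappa}\big]\le1.$$

To describe the method, write $n$ for the number of observations remaining after the pilot; this changes nothing in the limit. Choose a finite set $\mathcal U$ of unit vectors such that $|w|\le(1+\eta)\max_{u\in\mathcal U}u'w$ for all $w$. Choose $T>\sigma^2+\tau^2$, and put
$$\beta=\frac{(1+\eta)(d+1)}4,\qquad\Gamma=\Big(1+\frac1\kappa\Big)\log\#\mathcal U,\qquad\lambda=\sqrt{\frac{\ell+\Gamma}{n\beta T}}.$$
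Start with $L_{0,u}=0$. Given the $L_{i,u}$, let $c_i$ be the minimizer in
$$\Phi_i=\min_{c\in\mathbb R^d}\sum_{u\in\mathcal U}\exp\{\kappa(L_{i,u}-u'c)\}.$$
Let $\pi_i$ be the distribution on $\mathcal U$ proportional to the terms of this sum at $c=c_i$. Draw $x_{i+1}$ from $r_iq$, where
$$r_i(x)=\frac{s(x)+\sum_u\pi_i(u)\{u'f(x)\}^2}{d+1}. \tag{5}$$
Then set $L_{i+1,u}=L_{i,u}-\log D_{i+1,u}$, where
$$D_{i+1,u}=1+\frac{-\lambda u'f(x_{i+1})R_{i+1}+\beta\lambda^2R_{i+1}^2}{r_i(x_{i+1})}.$$
The estimate is $\hat\theta=\tilde\theta+c_n/(n\lambda)$.

**Remark 3.1.** *Under (5), a fraction $d/(d+1)$ of the inputs are drawn in proportion to leverage, as in the method "MVB" of NWZ. The remaining fraction $1/(d+1)$ follows the directions currently most in doubt. This small share accounts for the reduction from $2d$ to $d+1$.*

### 3.2. Solution to P2): $d\to\infty$

**Theorem 2.** *Fix $\sigma\ge0$ and any sequence of models with $d\to\infty$.*

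*(i) Let $r$ be sampling ratios with $m=\sup a_r=O(d)$. The method described below guarantees*
$$A=E_q[a_r],\qquad B(\delta)=m\log(1/\delta).$$
*It does not use $\sigma$, $\tau$ or $\delta$.*

*(ii) Suppose that $\sigma>0$ and that some sequence of methods guarantees $(A,B)$. Then for each $\delta\le1/e$ there are sampling ratios $r$ with*
$$E_q[a_r]\le A+o(d),\qquad\log(1/\delta)\sup a_r\le B(\delta)+o(d).$$
*If the methods are one-stage, the same holds with $z_\delta^2$ in place of $\log(1/\delta)$.*

**Corollary 1.** *For fixed $\sigma\ge0$, $\tau>0$ and $\delta\le1/e$, as $d\to\infty$,*
$$\sigma^2\big(E_q\sqrt s\big)^2+\tau^2d\ell-o(d)\le Q_{\rm seq}\le\inf_r\big\{\sigma^2E_q[a_r]+\tau^2\ell\sup a_r\big\}+o(d).$$
*Hence $Q_{\rm seq}=d(\sigma^2+\tau^2\ell)+o(d)$ if $\sigma=0$ or if $\operatorname{var}_q(\sqrt s)=o(d)$.*

**Remark 3.2.** *The infimum in Corollary 1 is the problem solved in Theorem 1 of NWZ, with tuning constant $\nu=\ell\tau^2/(\sigma^2+\ell\tau^2)$. Thus their sampling weights trace the frontier in Theorem 2, although their estimator does not attain it.*

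For the method, put
$$\eta=d^{-1/20},\qquad K=\lceil1/\eta\rceil,\qquad b=a_r+\eta m,\qquad d\Lambda=n\,(s/b)\,dq.$$
The *score* of an observation is
$$Z=\frac{b(x)f(x)R}{s(x)\sqrt{nd}}.$$
An observation is *large* if $|Z|>\eta^2$, and *small* otherwise. Inputs $x$ and $\tilde x$ are *neighbours* if $|\omega'(x)\omega(\tilde x)|>\eta^5$.

1. Observe the responses at a Poisson sample with intensity $\eta^2\Lambda$, and put $\hat M=\eta^{-2}\sum_{\rm small}ZZ'$. Let $\Pi$ project onto $K$ leading eigenvectors of $\hat M$, and put $P=I-\Pi$.
2. Observe the responses at $\lceil\eta^2n\rceil$ independent inputs with density $|\Pi f|^2q/K$. Let $\hat\mu_1$ be the average of $KR\,\Pi f/|\Pi f|^2$.
3. Generate a Poisson *pool* of inputs with intensity $K\Lambda$. Put each in an *initial sample* independently with probability $1/K$, and observe the initial sample. Whenever an observed point is large, observe all of its neighbours in the pool. Continue until nothing new is required, and put
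$$\hat\zeta=\sum_{\text{initial, small}}Z+\frac1K\sum_{\text{observed, large}}Z.$$

The estimate is $\hat\theta=\tilde\theta+\hat\mu_1+\sqrt{d/n}\,P\hat\zeta$. If the total of $n$ observations would be exceeded, stop and return $\tilde\theta$.

## 4. COMPARISONS AND LIMITATIONS

Table 1 evaluates the bounds for $\sigma=0$. Its first two columns hold for every model.

TABLE 1: Worst-case quantiles in units of $d\tau^2$, for $\sigma=0$.

| $\delta$ | Best NWZ method | Best one-stage method | Best sequential method, $d\to\infty$ |
|---|---|---|---|
| 0.05 | 17.5 to 20 | 3.84 to 7.38 | 3.00 |
| 0.01 | 97.5 to 100 | 6.63 to 10.60 | 4.61 |
| 0.001 | 997 to 1000 | 10.82 to 15.21 | 6.91 |

For large $d$ the sequential method is thus strictly better than every one-stage method at each of these levels.

The results locate the limits of improvement, and we make no claims about performance in small samples. The set $\mathcal U$ is exponentially large in $d$, and our bounds on the $o(d)$ terms decay slowly. The lower bounds use the continuity of the population.

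Two gaps remain. For fixed $d$ and $\sigma=0$ we do not locate the constant within $[d,d+1]$. For $\sigma>0$ and a method tuned to a single pair $(\tau,\delta)$, the bounds in Corollary 1 may differ by up to $\sigma^2\operatorname{var}_q(\sqrt s)+o(d)$.

## APPENDIX

*Proof of Lemma 1.* Let $M_n=n^{-1}\sum f(x_i)f'(x_i)/r(x_i)$. It does not depend on $g$ and tends to $I$ in probability. We have
$$\sqrt n(\hat\theta-\theta)=M_n^{-1}\cdot n^{-1/2}\sum f(x_i)\{\psi(x_i)+\varepsilon_i\}/r(x_i).$$
The summands have mean zero and expected squared norm $\int a_r(\sigma^2+\psi^2)\,dq$. Markov's inequality gives the upper bound.

For the lower bound fix $\lambda_1\in(\lambda,1)$ and $\eta>0$. Choose a set of positive measure on which $\sqrt{a_r}\,\omega$ is within $\eta$ of a vector $w$ with $|w|^2\ge m-\eta$. Inside it take $C$ with $\int_Cr\,dq=\lambda_1/n$, and put $g=\tau\sqrt{nr/\lambda_1}\,1_C$. Then $\|g\|=\tau$.

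The number $N$ of inputs in $C$ is asymptotically Poisson with mean $\lambda_1$, and
$$\sqrt\Delta\ge\tau\lambda_1^{-1/2}\{(N-\lambda_1)|w|-(N+\lambda_1)\eta\}-o_p(1).$$
Since $\Pr(N\ge1)\to1-e^{-\lambda_1}>\delta$, the result follows on letting $\eta\to0$ and $\lambda_1\to\lambda$. ∎

*Proof of Lemma 2.* By symmetry take $y>0$. Put $k=1+v$, $D_0(t)=1-2ty+ky^2$ and $D=D_0+\eta ky^2$.

We first show that $E\log D_0\ge0$. This is clear if $v=0$. Otherwise $D_0>0$ on $[-1,1]$, and $h=\log D_0$ has negative third derivative there. We use the interpolation device of Bennett (1962). The quadratic that agrees with $h$ at $1$ and is tangent to it at $-v$ lies below $h$, since the remainder is $h'''(\xi)(t+v)^2(t-1)/6\ge0$. The law with masses $v/k$ at $1$ and $1/k$ at $-v$ has the same first two moments as $t$. Therefore
$$kE\log D_0\ge H(y):=v\log(1-2y+ky^2)+\log(1+2vy+ky^2).$$
Now $H(0)=0$, and
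$$H'(y)=\frac{2ky\,\{(ky-1+v)^2+v(1-v)\}}{(1-2y+ky^2)(1+2vy+ky^2)}\ge0.$$
This proves the claim.

If $y\ge2$ then $D\ge1$, and any $\kappa$ will do. If $y<2$ then $D_0\le13$, so that $E\log D\ge\log(1+\eta y^2/13)\ge C_1y^2$. Also $D\ge\eta/(1+\eta)$ and $|D-1|\le10y$, whence $|\log D|\le C_2y$. For $\kappa\le1$, Taylor's theorem then gives
$$ED^{-\kappa}\le1-\kappa C_1y^2+C_3\kappa^2y^2.$$
The positive constants $C_1,C_2,C_3$ depend only on $\eta$. Take $\kappa=\min(1,C_1/C_3)$. ∎

We next prove three lower bounds. Each uses a random response function. If it belongs to $\mathcal G_\tau$ with probability tending to one, and $\limsup_n\Pr(\Delta\ge t)>\delta$, then $Q(\tau,\delta)\ge t$.

The first two bounds share a construction. Call $\int_Ss\,dq$ the *mass* of a set $S$; this measure has no atoms. Let $S$ have mass $h>0$, and let $\eta\in(0,1/4)$. Up to a null set, split $S$ into finitely many *pieces* $S_k$, of masses $h_k>0$, on each of which the range of $\omega$ has diameter at most $\eta$. Put $u_k=h_k^{-1}\int_{S_k}\omega s\,dq$. Then $|u_k|\ge1-\eta$, and by Jensen's inequality
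$$\sum_kh_ku_ku_k'\preceq\int_Sff'\,dq\preceq I. \tag{A.1}$$
Let $n_k$ be the number of inputs in $S_k$, and let $np_n$ be the expected number in $S$.

**Lemma A.1.** *Run any method on a possibly random $g_0$, with loss $\Delta_0$, and compute $p_n$ for this run. Fix $\lambda,\tau>0$. There is a random $\phi$, independent of the run and with $\|\phi\|=\tau$, for which the loss $\Delta_1$ at $g_0+\phi$, using the same seed and errors, satisfies*
$$\Pr\{\Delta_1\ge(1-4\eta)(\Delta_0+\tau^2\lambda)\}\ge\max\Big\{\tfrac12e^{-\lambda p_n/h},\ e^{-\lambda p_n/h}-\frac1{\eta^2h}\Big\}-o(1)$$
*as $n\to\infty$.*

*Proof.* Cut $S_k$ into $M_k=\lfloor n^2h_k/\lambda\rfloor$ cells of mass $\lambda/n^2$ and a remainder. Draw $k$ with probability $h_k/h$, and let $C$ be the union of $n$ cells of $S_k$ chosen at random without replacement. With an independent random sign, put
$$\phi=\pm\tau\sqrt{ns/\lambda}\,1_C.$$
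Then $\|\phi\|=\tau$ and $\sqrt n\int f\phi\,dq=\pm\tau\sqrt\lambda\,w$, where $|w-u_k|\le\eta$ and $|w|\ge1-\eta$.

Given the run on $g_0$ and the index $k$, the probability that no input lies in $C$ is at least
$$\Big(1-\frac n{M_k-n}\Big)^{n_k}=\exp\Big\{-(1+o(1))\frac{\lambda n_k}{nh_k}\Big\}.$$
By Jensen's inequality the unconditional probability is at least $e^{-\lambda p_n/h}-o(1)$. On this event the two runs coincide. With $V=\sqrt n\{\hat\theta-\theta(g_0)\}$ we then have $\Delta_0=|V|^2$ and $\Delta_1=|V\mp\tau\sqrt\lambda w|^2$.

For at least one sign the cross term is nonnegative, which gives the first bound. For the second, $k$ is independent of $V$, so (A.1) gives $E[(u_k'V)^2\mid V]\le|V|^2/h$. Outside an event of probability at most $1/(\eta^2h)$ we therefore have $|w'V|\le2\eta|V|$. The cross term is then at most $2\eta(|V|^2+\tau^2\lambda)$ in absolute value. ∎

**Lemma A.2.** *If a one-stage method has $\liminf p_n\le p$, where $p>0$, then $Q(\tau,\delta)\ge\tau^2z_\delta^2h/p$.*

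*Proof.* Along a subsequence, some fixed piece satisfies $E[n_k]/n\le h_kp/h+o(1)$. Cut it into $n^2$ cells of equal mass. Take $\tau_1<\tau$ and independent variables $\xi_0\sim N(0,n^{-1/2})$ and $\xi_1,\dots,\xi_{n^2}\sim N(0,1)$. Put $g=\tau_1\sqrt{s/h_k}\,(\xi_0+\xi_j)$ on cell $j$, and $g=0$ off $S_k$. Then $\|g\|\to\tau_1$ in probability, and
$$\theta=\tau_1\sqrt{h_k}\,\xi_0u_k+O_p(1/n).$$

Condition on the seed, the errors, and the values $\xi_0+\xi_j$ on the sampled cells. Then $\xi_0$ is normal with variance at least $1/(n_k+\sqrt n)$. The function $G(t)=\Pr(\chi_1^2>t)$ is decreasing and convex. Hence any estimate $\hat\xi_0$ satisfies
$$\Pr\{n(\hat\xi_0-\xi_0)^2>y\}\ge E\,G\{y(n_k/n+n^{-1/2})\}\ge G(yh_kp/h)-o(1).$$
The last value of $G$ exceeds $\delta$ if $y<z_\delta^2h/(h_kp)$.

Apply this to $\hat\xi_0=u_k'\hat\theta/(\tau_1\sqrt{h_k}|u_k|^2)$. We obtain $Q(\tau,\delta)\ge(1-\eta)^2\tau_1^2z_\delta^2h/p$. Now let $\eta\to0$ and $\tau_1\to\tau$. ∎

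**Lemma A.3.** *Let $\sigma,\eta>0$, let $\chi_1,\dots,\chi_J$ partition $\chi$, and put $\gamma_j=\int_{\chi_j}\sqrt s\,dq$. Let $g_0=\xi_j'\omega$ on $\chi_j$, with independent $\xi_j\sim N(0,n^{-1/2}I)$. Then $\|g_0\|\to0$ in probability. Run any method on $g_0$, and let $n\hat p_j$ be the number of inputs in $\chi_j$. For large $n$, with probability at least $1-2/(\eta^4\sqrt d)$,*
$$\Delta_0\ge\sigma^2\Big\{\sum_j\frac{\gamma_j^2}{\hat p_j+2\eta}-\eta d\Big\}.$$

*Proof.* The first claim holds because $E\|g_0\|^2=n^{-1/2}$. We have $\theta=\sum G_j\xi_j$, where $G_j=\int_{\chi_j}\sqrt s\,\omega\omega'\,dq$ has trace $\gamma_j$. Put $G=\sum G_j$. Then $\operatorname{tr}G\le\sqrt d$, and $u'Gu\le\int|u'f|\,dq\le1$ for unit vectors $u$.

The rule for choosing inputs does not affect the posterior. Given the seed and the data, the $\xi_j$ are independent and normal, with precision matrices $nN_j/\sigma^2$, where
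$$N_j=\sigma^2n^{-1/2}I+n^{-1}\sum_{x_i\in\chi_j}\omega(x_i)\omega'(x_i).$$
Put $\tilde N_j=N_j+\eta G_j/\sqrt d$. For large $n$ its trace is at most $\hat p_j+2\eta$. The posterior covariance of $\sqrt n\,\theta/\sigma$ dominates $C=\sum G_j\tilde N_j^{-1}G_j$.

By the Cauchy–Schwarz inequality, $\operatorname{tr}C\ge\sum\gamma_j^2/(\hat p_j+2\eta)$. Since $\tilde N_j\succeq\eta G_j/\sqrt d$, we also have $C\preceq\sqrt d\,G/\eta$, and so $\operatorname{tr}C^2\le d^{3/2}/\eta^2$.

By Anderson's (1955) inequality, a normal vector with any mean and with covariance dominating $C$ is no more likely to lie in a centred ball than is a $N(0,C)$ vector. The squared norm of the latter has mean $\operatorname{tr}C$ and variance $2\operatorname{tr}C^2$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1.* For the lower bounds take $S=\chi$, so that $h=d$ and $p_n\le1$. Lemma A.2 gives the bound in (3). Lemma A.1, with $g_0=0$, $\lambda\uparrow d\log\{1/(2\delta)\}$ and $\eta\to0$, gives the bound in (4).

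*Upper bound in (3).* After the pilot, sample independently from $sq/d$ and put $Z_i=d\,f(x_i)R_i/s(x_i)$. Then $EZ_i=\mu$. For any fixed $T>\sigma^2+\tau^2$ we may assume that $E|Z_i|^2\le dT$.

Put $\Psi(z)=wz/|z|$, where $w=\log(1+|z|+|z|^2/2)$, with $\Psi(0)=0$. Put $F(v)=\cosh|v|$. We claim that
$$F(v+\Psi(z))\le F(v)(1+|z|^2/2)+z'\nabla F(v). \tag{A.2}$$
Let $t$ be the cosine of the angle between $v$ and $z$. The left side is $\cosh\sqrt{|v|^2+2|v|wt+w^2}$, which is convex in $t$, and the right side is affine in $t$. At $t=\pm1$ the claim follows from $e^{\pm w}\le1\pm|z|+|z|^2/2$.

Let $X_i=\sum_{j\le i}\{\Psi(\lambda Z_j)-\lambda\mu\}$. Apply (A.2) with $v=X_{i-1}-\lambda\mu$ and $z=\lambda Z_i$. Convexity gives $F(v)+\lambda\mu'\nabla F(v)\le F(X_{i-1})$, and also $F(v)\le e^{\lambda|\mu|}F(X_{i-1})$. Thus
$$E[F(X_i)\mid X_{i-1}]\le F(X_{i-1})\{1+e^{\lambda|\mu|}\lambda^2dT/2\}.$$
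Take $L=\log(2/\delta)$ and $\lambda^2=2L/(ndT)$. Then $EF(X_n)\le e^{L+o(1)}$, and so $\Pr(|X_n|>2L)\le\delta+o(1)$. When $|X_n|\le2L$, the estimate $\hat\mu=\sum\Psi(\lambda Z_j)/(n\lambda)$ satisfies $n|\hat\mu-\mu|^2\le2dTL$. Let $T\downarrow\sigma^2+\tau^2$.

*Upper bound in (4).* The function defining $\Phi_i$ is strictly convex and coercive. Its minimizer therefore exists, and stationarity gives $\sum_u\pi_i(u)u=0$.

At the input $x_{i+1}$, let $t=u'\omega$ with $u\sim\pi_i$. Then $t$ has mean zero, and its variance $v$ satisfies $r_i=s(1+v)/(d+1)$. With $y=\lambda\sqrt s\,R_{i+1}/(2r_i)$ we have
$$D_{i+1,u}=1-2ty+(1+\eta)(1+v)y^2>0.$$
Using $c_i$ as a trial value for $c_{i+1}$ and applying Lemma 2 gives
$$\Phi_{i+1}\le\Phi_i\sum_u\pi_i(u)D_{i+1,u}^{-\kappa}\le\Phi_i.$$
So, whatever the data, $\Phi_n\le\#\mathcal U$, and
$$L_{n,u}\le u'c_n+\kappa^{-1}\log\#\mathcal U\quad\text{for all }u\in\mathcal U. \tag{A.3}$$

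On the other hand, the conditional mean of $D_{i+1,u}$ given the past is
$$1-\lambda u'\mu+\beta\lambda^2(\sigma^2+\|\varphi\|^2)\le\exp(-\lambda u'\mu+\beta\lambda^2T).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$n\lambda u'\mu\le L_{n,u}+n\beta\lambda^2T+\ell+\log\#\mathcal U\quad\text{for all }u\in\mathcal U.$$
Combining this with (A.3) gives
$$u'\{\mu-c_n/(n\lambda)\}\le2\sqrt{\beta T(\ell+\Gamma)/n}\quad\text{for all }u\in\mathcal U.$$
Hence $\Delta\le(1+\eta)^3(d+1)T(\ell+\Gamma)$. Again let $T\downarrow\sigma^2+\tau^2$.

The final assertions of the theorem follow because $z_\delta^2\sim2\ell$ as $\delta\to0$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 2(i).* Fix $\tau$ and $\delta$. Order symbols refer to $n\to\infty$ followed by $d\to\infty$, and are uniform over $\|\varphi\|^2\le\tau^2+\eta$.

Attach an independent error to every point of the pool, observed or not. Integrals against $\Lambda$ below include an expectation over this error. We use the standard moment formulas for sums over a Poisson process (Last & Penrose 2017).

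We have $b\ge(1+\eta)a_r$ and $\eta d\le b\le(1+\eta)m$. Put
$$\zeta=\int Z\,d\Lambda=\sqrt{n/d}\,\mu,\qquad T=\int|Z|^2\,d\Lambda=\frac1d\int b(\sigma^2+\varphi^2)\,dq=O(1).$$
Write $T=T_S+T_L$ for the contributions of small and large points, and put $M=\int_{\rm small}ZZ'\,d\Lambda$.

*The number of observations.* The total intensity $\Lambda(\chi)$ is at most $n/(1+\eta)$. For large $d$, the pilot, Steps 1 and 2 and the initial sample therefore leave $\eta n/4$ observations unused, with probability tending to one.

The large points have total $\Lambda$-measure at most $T/\eta^4$. For a unit vector $u$,
$$\Lambda\{|u'\omega|>\eta^5\}\le\eta^{-10}n\int\frac{(u'f)^2}b\,dq\le\frac n{\eta^{11}d}.$$
The expected number of pairs in the pool consisting of a large point and one of its neighbours is thus at most $K^2Tn/(\eta^{15}d)=O(\eta^3n)$. By Markov's inequality the method stops early with probability $o(1)$, and we ignore this event.

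*The size of $T_L$.* A point is large when $|R|>t_n(x):=\eta^2\sqrt{nds(x)}/b(x)$, and $t_n\to\infty$ pointwise. For $x\sim q$ the moment $ER^2$ is bounded. Hence $\Pr(|R|>t_n)\to0$, and $E[\varepsilon^21\{|R|>t_n\}]\to0$, uniformly in $\varphi$ as $n\to\infty$. The inequality $R^2\le(1+\eta)\varphi^2+(1+1/\eta)\varepsilon^2$ then gives $T_L\le\tau^2m/d+o(1)$. So for fixed $y\ge1$,
$$T_S+yT_L=T+(y-1)T_L\le\{\sigma^2E_q[a_r]+y\tau^2m\}/d+o(1). \tag{A.4}$$

*Steps 1 and 2.* In the Frobenius norm, $E\|\hat M-M\|_F^2=\eta^{-2}\int_{\rm small}|Z|^4\,d\Lambda\le\eta^2T$. Weyl's inequality gives
$$\|PMP\|_{\rm op}\le T/K+2\|\hat M-M\|_F=o_p(1). \tag{A.5}$$
Given $\Pi$, the estimate $\hat\mu_1$ is unbiased for $\Pi\mu$, with mean squared error $O\{K/(\eta^2n)\}$. Since $K/(\eta^2d)\to0$,
$$\Delta/d=|P(\hat\zeta-\zeta)|^2+o_p(1).$$

*Step 3.* Write $\hat\zeta-\zeta=V_1+V_2-V_3$, where
$$V_1=\sum_{\text{initial, small}}Z-\int_{\rm small}Z\,d\Lambda,\qquad V_2=\frac1K\sum_{\text{pool, large}}Z-\int_{\rm large}Z\,d\Lambda,\qquad V_3=\frac1K\sum_{\text{unobserved, large}}Z.$$
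First, $E|V_2|^2=T_L/K=o(1)$. Next, given $P$, the variable $|PV_1|^2$ has mean at most $T_S$ and variance
$$2\operatorname{tr}\{(PMP)^2\}+\int_{\rm small}|PZ|^4\,d\Lambda\le2T\|PMP\|_{\rm op}+\eta^4T.$$
Thus $|PV_1|^2\le T_S+o_p(1)$.

To treat $V_3$, form the graph on the large points of the pool in which neighbours are joined. A component is observed entirely if it meets the initial sample; otherwise none of it is observed. Let component $j$ have $K\lambda_j$ members, and let $I_j$ indicate that it is unobserved. Given the pool and its errors,
$$\Pr(I_j=1)=(1-1/K)^{K\lambda_j}\le e^{-\lambda_j}.$$

Points with $|Z|>K^{1/4}$ contribute at most $TK^{-1/4}$ to $E|V_3|$. Summing over the other members of component $j$, put
$$\bar Z_j=K^{-1}\sum Z,\qquad t_j=K^{-1}\sum|Z|^2,\qquad t=\sum_jt_j.$$
Then $|\bar Z_j|^2\le\lambda_jt_j$. The sum $t$ has mean at most $T_L$ and variance at most $TK^{-1/2}$, so $t\le T_L+o_p(1)$. Points in different components are not neighbours, and large points satisfy $|Z|\le|Z|^2/\eta^2$. Hence
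$$\sum_{i\ne j}|\bar Z_i'\bar Z_j|\le\eta^5(t/\eta^2)^2=o_p(1).$$
Put $W=\sum_jt_j\lambda_jI_j$. Its conditional mean is at most $t/e$, so $W=O_p(1)$. It follows that $|V_3|^2\le W+o_p(1)$.

We bound the tail of $W$ with a hinge function, as in Bentkus (2004). For $y\ge1$, conditionally on the pool and its errors,
$$E(\lambda_jI_j-y+1)_+\le\sup_{\lambda}(\lambda-y+1)e^{-\lambda}=e^{-y}.$$
When $t>0$, the ratio $W/t$ is a convex combination of the $\lambda_jI_j$. Jensen's inequality gives $E(W/t-y+1)_+\le e^{-y}$, and then Markov's inequality gives
$$\Pr(W>yt)\le e^{-y}. \tag{A.6}$$

Finally, $V_1$ depends only on the small points and their selection, and $V_3$ only on the large points and their selection. So $V_1$, $V_3$ and $P$ are independent, and by (A.5)
$$E[(V_3'PV_1)^2\mid V_3,P]=V_3'PMPV_3=o_p(1).$$
Altogether, $\Delta/d\le T_S+W+o_p(1)$. By (A.4) and (A.6), outside an event of probability at most $e^{-y}$,
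$$\Delta/d\le\{\sigma^2E_q[a_r]+y\tau^2m\}/d+o_p(1).$$
This holds for every $y>\ell\ge1$, for which $e^{-y}<\delta$. Letting $y\downarrow\ell$ proves (2). ∎

*Proof of Theorem 2(ii).* We construct $r$ from the expected sampling frequencies of the method. Fix $\delta$, write $B=B(\delta)$, and fix $\alpha\in(0,1)$.

Let $\chi_1=\{s\le\alpha^2d\}$ and $\chi_J=\{s>d/\alpha\}$. Divide the rest of $\chi$ into sets $\chi_2,\dots,\chi_{J-1}$ on each of which $s$ varies by a factor of at most $1+\alpha$. The number $J$ can be taken to depend on $\alpha$ only. Null sets are ignored. Let $h_j$ be the mass of $\chi_j$, and put $\eta=\alpha/J$.

Run the method on the function $g_0$ of Lemma A.3. For each $d$, pass to a subsequence of $n$ along which every $E\hat p_j$ converges, to $p_j$ say. Put $\rho_j=p_j+2\eta$. We claim that, for large $d$,
$$\sum_j\gamma_j^2/\rho_j\le A+\alpha d,\qquad\ell h_j/\rho_j\le B+\alpha d\quad\text{for all }j. \tag{A.7}$$

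For the first claim put $X=\sum\gamma_j^2/(\hat p_j+2\eta)$, so that $X\le d/(2\eta)$. Since $\|g_0\|\to0$, we may apply (2) with any fixed $\tau_1$ and $\delta_1\le1/e$. Together with Lemma A.3 this gives
$$\limsup_nEX\le A+\eta d+\frac{\tau_1^2B(\delta_1)}{\sigma^2}+\frac{\delta_1d}{2\eta}+o(d).$$
Choosing first $\delta_1$ and then $\tau_1$ small makes this at most $A+2\eta d$ for large $d$. Jensen's inequality gives the claim.

Suppose that the second claim fails, for some $j$, for infinitely many $d$. Along these values $h_j\ge2\eta\alpha d/\ell\to\infty$. Moreover $\lambda=B+\alpha d$ satisfies
$$\lambda p_j/h_j\le\ell p_j/\rho_j\le\ell/(1+2\eta).$$
Apply Lemma A.1 to $S=\chi_j$, with any fixed $\tau$ and with a small fixed $\eta_1$ in place of its $\eta$. For large $d$, its probability bound exceeds $\delta$ in the limit $n\to\infty$. Also $g_0+\phi\in\mathcal G_{\tau+1}$ with probability tending to one. So (2) implies
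$$(1-4\eta_1)\tau^2(B+\alpha d)\le\sigma^2A+(\tau+1)^2B+o(d).$$
Since $A$ and $B$ are $O(d)$, this is false for large $\tau$ and small $\eta_1$. Thus (A.7) holds.

For one-stage methods, Lemma A.2 and (2) give $\tau^2z_\delta^2h_j/\rho_j\le\sigma^2A+\tau^2B+o(d)$. Taking $\tau$ large gives (A.7) with $z_\delta^2$ in place of $\ell$.

Now define
$$\tilde r=\alpha\ \text{ on }\chi_1,\qquad\tilde r=\rho_j\sqrt s/\gamma_j\ \text{ on }\chi_j\ \ (1<j<J),\qquad\tilde r=\rho_Js/h_J\ \text{ on }\chi_J.$$
Then $E_q[\tilde r]\le1+3\alpha$. The function $\tilde a=s/\tilde r$ is at most $\alpha d$ on $\chi_1$, and at most $(1+\alpha)h_j/\rho_j$ on each other $\chi_j$. Since $\chi_J$ has $q$-probability at most $\alpha$,
$$E_q[\tilde a]\le\alpha d+\sum_j\gamma_j^2/\rho_j+\alpha h_J/\rho_J.$$
By (A.7), the ratio $r=\tilde r/E_q[\tilde r]$ satisfies both required inequalities with errors $O(\alpha d)$, where the implied constant does not depend on $\alpha$. Let $\alpha\to0$ sufficiently slowly as $d\to\infty$. ∎

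*Proof of Corollary 1.* The choice $r=s/d$ shows that the infimum is at most $d(\sigma^2+\tau^2\ell)$. Near-minimizers therefore have $\sup a_r=O(d)$, and Theorem 2(i) gives the upper bound.

For the lower bound fix a small $\eta$, and take $g_0$ from Lemma A.3 with $J=1$; if $\sigma=0$, take $g_0=0$. For any method, outside an event whose probability vanishes as $d\to\infty$,
$$\Delta_0\ge\sigma^2\{(E_q\sqrt s)^2/(1+2\eta)-\eta d\}.$$
Apply Lemma A.1 with $S=\chi$, $\lambda=(1-\eta)d\ell$ and $\|\phi\|=(1-\eta)\tau$. With probability at least $\delta^{1-\eta}-o(1)>\delta$ we obtain
$$\Delta_1\ge\sigma^2(E_q\sqrt s)^2+\tau^2d\ell-O(\eta d).$$
Let $\eta\to0$. The last assertion follows from $(E_q\sqrt s)^2=d-\operatorname{var}_q(\sqrt s)$. ∎
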